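\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}

\title{Activating Halting Bandits in $k$ Sweeps:\\ The Exact Worst-Case Ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The optimal policy for halting bandits may return to each bandit arbitrarily often. We determine how much of its value can be kept with only $k$ sweeps through the bandits in a prescribed order. For non-negative solo, cumulative and discounted payouts, the worst-case fraction is, for every $k$, exactly the principal eigenvalue $\alpha_k$ of the random walk with uniform $[-1,1]$ steps killed outside $[0,k]$. In particular $\alpha_2=1/(2\arctan\frac34)$ and $1-\alpha_k\sim\pi^2/(6k^2)$. For general non-negative collective payouts one sweep can be worthless, but the asymptotic loss is the same. For non-halting costs no number of sweeps guarantees any constant factor.
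\end{abstract}

\section{Introduction}

We study the \emph{halting bandits} of Cowan, Katehakis and Ross \cite{CKR}. A controller advances one of $N$ independent projects in each round, and is paid when some project halts. It is shown in \cite{CKR} that the local time of each project can be cut into blocks, and that an optimal policy never interrupts a block. The number of blocks is not bounded, so this policy may leave a project and resume it any number of times. We ask how far the result can be strengthened in this respect. Our controller passes through the projects in the order $1,\dots,N$, works on each for as long as she likes, and may make at most $k$ such \emph{sweeps}.

The payout models of \cite{CKR} all reduce to a single model when activation is unrestricted. With $k$ sweeps they fall into three groups. For non-negative \emph{solo} and \emph{cumulative} payouts, which include the discounted model of Gittins \cite{Gittins}, the fraction of the optimal value that can be guaranteed is exactly the largest eigenvalue $\alpha_k$ of the operator
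\begin{equation}\label{eq:K}
(Kf)(s)=\frac12\int_0^k \one\{|r-s|\le 1\}\,f(r)\,dr ,\qquad 0\le s\le k .
\end{equation}
These constants satisfy
\begin{equation}\label{eq:values}
\alpha_1=\frac12,\qquad \alpha_2=\frac1{2\arctan(3/4)}\approx0.777,\qquad
\frac{k}{\pi}\sin\frac{\pi}{k}\le\alpha_k\le\frac{k+1}{\pi}\sin\frac{\pi}{k+1}.
\end{equation}
For instance, thirteen sweeps always secure $99\%$ of the optimum, and eleven do not. For general non-negative \emph{collective} payouts, halting may destroy the reward that a project has built up. The guarantee for one sweep is then $0$, yet the worst-case loss is still $(\pi^2/6+o(1))/k^2$. For \emph{non-halting costs} and \emph{total profit} there is no multiplicative guarantee for any $k$, even with two projects.

Turning to related work, the case $k=1$ of the first result is essentially known. It corresponds to the prophet inequality of Krengel, Sucheston and Garling \cite{KS}, in the threshold form of Samuel-Cahn \cite{SC}. That threshold rules transfer from prophet inequalities to index problems was shown for Pandora's boxes by Kleinberg, Waggoner and Weyl \cite{KWW} and Esfandiari et al.\ \cite{EHLM}; see Gupta et al.\ \cite{GJSS} for Markov chains. Our Proposition \ref{prop:plan} is this transfer for halting bandits, and its idea goes back to the prevailing charges of Weber \cite{Weber}. Farias and Madan \cite{FM} give a constant-factor guarantee for a finite-horizon bandit model in which no arm is ever resumed.

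For larger $k$ the closest work concerns rationing and auctions. Wilson \cite{Wilson} and Blumrosen, Nisan and Segal \cite{BNS} show that $k$ priority classes, or $k$ possible bids, cause an additive loss of order $1/k^2$. The exponent in our result is therefore to be expected. What is new is the exact distribution-free ratio at each $k$, which to our knowledge was not known for any $k\ge2$, even for discounted bandits. Alaei et al.\ \cite{AMMN} study $k$ descending thresholds for identically distributed values; we comment on their bound in Remark \ref{rem:batched}. Two of our tools come from geometry: the averaging argument of Sas \cite{Sas} for polygons inscribed in a convex curve, and the comparison of ordered configurations used in Aubry--Mather theory, cf.\ \cite{Bangert}.

The paper proceeds as follows. Section 2 sets out the model and the facts taken from \cite{CKR}. Section 3 proves the exact ratio, first by a policy and then by a matching family of bandits. Section 4 treats general collective payouts. Section 5 goes through the remaining payout schemes. The proofs of three auxiliary propositions are collected in Section 6.

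\section{Problem Formulation}

\subsection{Probability Framework and Sweeps}

There are $N\ge2$ independent bandits. Bandit $i$ has a filtration $\{\F^i(t)\}_{t\ge0}$ with $\F^i(0)$ trivial, an adapted reward process $\{X^i_t\}_{t\ge0}$, and a stopping time $\sigma^i\ge1$, its \emph{halting time}. We keep the two assumptions of \cite{CKR}.

\medskip
\noindent{\bf Assumption 1.} $\E\sup_t|X^i_t|<\infty$.

\noindent{\bf Assumption 2.} $\sigma^i<\infty$ a.s., and $\P(\sigma^i=t+1\mid\F^i(t))>0$ on $\{t<\sigma^i\}$.
\medskip

In round $s=0,1,\dots$ a policy $\mu$ selects a bandit $\mu(s)$, using only the information revealed so far. The local time of that bandit grows by one and the others are frozen. The game ends when some bandit $i$ reaches local time $\sigma^i$. With $T^i$ denoting the final local times, the \emph{collective payout} value of $\mu$ and the optimal value are
\[
V_\mu=\E\sum_{i=1}^N X^i_{T^i},\qquad V^*=\sup_\mu V_\mu .
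\]
We write $x_0=\sum_iX^i_0$.

\begin{definition}[Sweeps]
A policy is a \emph{$k$-sweep policy} if, almost surely, $\mu(s+1)<\mu(s)$ occurs at most $k-1$ times during the game. The supremum of $V_\mu$ over such policies is $V_k$.
\end{definition}

A sweep may skip bandits, and the time spent on a bandit may depend on everything observed. Policies may use independent coins. Conditioning on the coins shows that this changes neither $V_k$ nor $V^*$.

\begin{example}\label{ex:zero}
Let $X^1\equiv0$ and $\sigma^1=1$. Let $\sigma^2$ be uniform on $\{1,2\}$, let $X^2_1=\one\{\sigma^2=2\}$, and let $X^2_t=0$ for $t\ne1$. Activating bandit $2$ once and then bandit $1$ gives $V^*=1/2$. A single sweep either halts bandit $1$ at once or runs bandit $2$ until it halts. Hence $V_1=0$.
\end{example}

\subsection{Terminal Indices and Plans}

The index of bandit $i$ at a time $t<\sigma^i$ is
\begin{equation}\label{eq:index}
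\rho^i(t)=\operatorname*{ess\,sup}_{\tau>t}
\frac{\E[X^i_{\sigma^i\wedge\tau}-X^i_t\mid\F^i(t)]}{\P(t<\sigma^i\le\tau\mid\F^i(t))},
\end{equation}
where $\tau$ ranges over stopping times; cf.\ Sonin \cite{Sonin}. We use two facts from \cite{CKR}.

First, by Propositions 3 and 4 there, each bandit has stopping times $0=\tau^i_0\le\tau^i_1\le\dots\le\sigma^i$, strictly increasing until they reach $\sigma^i$, along which $\rho^i(\tau^i_n)$ is non-increasing and
\begin{equation}\label{eq:block}
\E\big[X^i_{\tau^i_{n+1}}-X^i_{\tau^i_n}\mid\F^i(\tau^i_n)\big]
=\rho^i(\tau^i_n)\,\P\big(\tau^i_{n+1}=\sigma^i\mid\F^i(\tau^i_n)\big)
\quad\text{on }\{\tau^i_n<\sigma^i\}.
\end{equation}
The \emph{terminal index} $Y^i$ is the index of the block in which the bandit halts: $Y^i=\rho^i(\tau^i_n)$ on $\{\tau^i_n<\sigma^i=\tau^i_{n+1}\}$. The variables $Y^1,\dots,Y^N$ are independent.

Second, by Theorem 4 there and its proof, $V^*-x_0$ is the expected terminal index of the bandit that halts when blocks are played in decreasing order of index. That bandit has the largest terminal index, so
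\begin{equation}\label{eq:opt}
V^*=x_0+\E\max_iY^i .
\end{equation}

For $c\in[-\infty,\infty]$, let $\tau^i(c)$ be the first $\tau^i_n$ for which $\tau^i_n=\sigma^i$ or $\rho^i(\tau^i_n)\le c$. This is a stopping time, it is non-increasing in $c$, and it equals $\sigma^i$ exactly when $Y^i>c$.

\begin{definition}[Tests and Plans]
The \emph{test} $(i,c)$ advances bandit $i$ to local time $\tau^i(c)$, unless it has already reached that time. The test \emph{succeeds} if $Y^i>c$. A \emph{plan} is a finite list of tests, the last of which has $c=-\infty$. The tests are carried out in order, and the first success ends the game. We write $I$ for the bandit of that test.
\end{definition}

\begin{proposition}[Value of a Plan]\label{prop:plan}
Each $Y^i$ is integrable, and the value of a plan is $x_0+\E Y^I$.
\end{proposition}

The proof is in Section 6. To avoid atoms, fix $\eta>0$, let $\xi_1,\dots,\xi_N$ be independent uniform $[0,1]$ coins, and put
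\[
Z^i=Y^i+\eta\xi_i,\qquad M=\max_iZ^i,\qquad F_i(y)=\P(Z^i\le y),\qquad H=\prod_iF_i .
\]
The functions $F_i$ and $H$ are continuous, and $H$ is the distribution function of $M$. From now on, ``testing whether $Z^i>c$'' means the test $(i,c-\eta\xi_i)$. For a plan $\mu$ made of such tests, with thresholds that may depend on further independent coins, Proposition \ref{prop:plan} and Eq.~\eqref{eq:opt} give
\begin{equation}\label{eq:smooth}
V_\mu\ge x_0+\E Z^I-\eta,\qquad V^*\le x_0+\E M\le V^*+\eta .
\end{equation}

\section{Solo Payouts: The Exact Ratio}

Call bandit $i$ \emph{safe} if $\E[X^i_{\sigma^i}\mid\F^i(t)]\ge X^i_t$ on $\{t<\sigma^i\}$, for all $t$. Taking $\tau=\sigma^i$ in Eq.~\eqref{eq:index} shows that a safe bandit has $Y^i\ge0$. The main example is a non-negative \emph{solo payout}, where $X^i_t=0$ before halting and $X^i_{\sigma^i}\ge0$.

\subsection{The Constant $\alpha_k$}

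The operator $K$ of Eq.~\eqref{eq:K} is compact and self-adjoint on $L^2[0,k]$. Let $\alpha_k$ be its largest eigenvalue.

\begin{proposition}[The Principal Eigenfunction]\label{prop:eigen}
The eigenvalue $\alpha_k$ has an eigenfunction $g$ that is continuous, strictly positive and log-concave on $[0,k]$. The relations \eqref{eq:values} hold, and hence $1-\alpha_k\sim\pi^2/(6k^2)$.
\end{proposition}

The proof is in Section 6. Normalize $\int_0^kg=1$, set $g=0$ outside $[0,k]$, and let $G(s)=\int_{-\infty}^sg$. The eigenvalue equation becomes
\begin{equation}\label{eq:eigen}
G(s+1)-G(s-1)=2\alpha_k\,g(s),\qquad 0\le s\le k .
\end{equation}

One family of functions governs both the policy and the matching example. Given \emph{nodes} $0=u_0\le u_1\le\dots\le u_k\le u_{k+1}=1$, define
\begin{equation}\label{eq:b}
b_u(v)=1-u_{j+1}+\frac{u_ju_{j+1}}{v}-u_j\qquad\text{for } u_j\le v\le u_{j+1},\ v>0,
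\end{equation}
and $b_u(0)=1-u_1$. Then $v\,b_u(v)$ is the piecewise linear interpolant of $v(1-v)$ at the nodes, with slope $1-u_j-u_{j+1}$ on $[u_j,u_{j+1}]$.

Let $\Gamma(v,w)=\min(v,w)-vw$. For $0<w<1$, the function $\Gamma(\cdot,w)$ vanishes at $0$ and $1$ and is linear except at $w$, where its slope drops by $1$. Comparing the drops in slope gives the first of the identities
\begin{equation}\label{eq:green}
v\,b_u(v)=\sum_{j=1}^k(u_{j+1}-u_{j-1})\,\Gamma(v,u_j),
\qquad \int_0^1\Gamma(v,w)\,dw=\frac{v(1-v)}2 .
\end{equation}
It extends to coinciding nodes by continuity. The second is a direct integration.

\subsection{A Random Threshold Policy}

\begin{theorem}[The Guarantee of $k$ Sweeps]\label{thm:lower}
If $x_0\ge0$ and bandit $N$ is safe, then $V_k\ge\alpha_kV^*$.
\end{theorem}

\begin{proof}
Since $Y^N\ge0$, we have $H(0)=0$. Given nodes $0<u_1<\dots<u_k<1$, choose $0<c_1<\dots<c_k$ with $H(c_j)=u_j$, and put $c_{k+1}=\infty$. In the first sweep test whether $Z^i>c_k$, for $i=1,\dots,N$. In the second use $c_{k-1}$, and so on down to $c_1$. Close with the test $(N,-\infty)$. This is a $k$-sweep policy, and $Z^I\ge0$.

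\emph{Step 1: $\P(Z^I>y)\ge b_u(H(y))$ for all $y\ge0$.}

If $y<c_1$, then $Z^I>y$ whenever $M>c_1$. This event has probability $1-u_1=b_u(H(y))$.

Now let $c_j\le y<c_{j+1}$ with $j\ge1$. Then $Z^I>y$ on each of two disjoint events. The first is $\{M>c_{j+1}\}$. The second is that every $Z^i$ lies in $(-\infty,c_j]\cup(y,c_{j+1}]$, and at least one lies in $(y,c_{j+1}]$. Write $B_i=F_i(c_j)$, $v_i=F_i(y)$ and $A_i=F_i(c_{j+1})$, so that $0<B_i\le v_i\le A_i$. Then
\[
\P(Z^I>y)\ge1-u_{j+1}+\prod_i(B_i+A_i-v_i)-u_j .
\]
Since $(A_i-v_i)(v_i-B_i)\ge0$, we have $B_i+A_i-v_i\ge A_iB_i/v_i$. The product is therefore at least $u_ju_{j+1}/H(y)$, as required.

\emph{Step 2: Random nodes.}

Draw $U$ uniformly from $(0,1)$ and put
\[
u_j=G(j-1+U),\qquad j=0,\dots,k+1 .
\]
Then $u_0=0$ and $u_{k+1}=1$. By Eq.~\eqref{eq:eigen}, $u_{j+1}-u_{j-1}=2\alpha_k\,g(j-1+U)$ for $1\le j\le k$. So Eq.~\eqref{eq:green} gives
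\[
\E[v\,b_u(v)]=2\alpha_k\int_0^k\Gamma(v,G(s))\,g(s)\,ds=\alpha_k\,v(1-v).
\]
Thus $\E\,b_u(v)=\alpha_k(1-v)$ for $v>0$. Since $0\le b_u\le1$, letting $v\downarrow0$ gives the same at $v=0$.

\emph{Step 3: Conclusion.}

By Steps 1 and 2, the randomized plan has $\P(Z^I>y)\ge\alpha_k\P(M>y)$ for all $y\ge0$. Hence $\E Z^I\ge\alpha_k\E M$. By Eq.~\eqref{eq:smooth} and $x_0\ge0$, we get $V_k\ge\alpha_kV^*-\eta$. Let $\eta\downarrow0$.
\end{proof}

For $k=1$ the threshold is distributed as an independent copy of $M$. This is the single-sample rule of Rubinstein, Wang and Weinberg \cite{RWW}.

\subsection{The Extremal Bandits}

The eigenfunction that defines the policy also defines the worst case. Let $\varphi$ be the function on $[0,1]$ given by
\[
\varphi(G(s))=g(s),\qquad 0\le s\le k .
\]
It is continuous and positive. It is also concave, because its slope at $G(s)$ is $g'(s)/g(s)$ and $g$ is log-concave.

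\begin{proposition}[Inscribed Polygons]\label{prop:polygon}
For all nodes $0=u_0\le u_1\le\dots\le u_{k+1}=1$,
\[
\sum_{j=1}^k(u_{j+1}-u_{j-1})\,\varphi(u_j)\le2\alpha_k\int_0^1\varphi .
\]
\end{proposition}

In words, a polygon with base $[0,1]$ and $k$ further vertices on the graph of $\varphi$ covers at most a fraction $\alpha_k$ of the area under the graph. The proof is in Section 6.

A \emph{one-shot bandit} with prize $a\ge0$ and parameter $\beta\in(0,1)$ has $\P(\sigma>t)=\beta^t$ and $X_t=a\,\one\{\sigma=1\le t\}$, and reveals nothing except whether it has halted. It pays its prize if it halts on its first activation, and pays nothing otherwise. It is a solo payout bandit and satisfies Assumptions 1 and 2.

\begin{theorem}[Sharpness]\label{thm:upper}
For every $k\ge1$ and $\varepsilon>0$ there is a finite collection of one-shot bandits, with a common $\beta$, such that $V^*>0$ and $V_k\le(\alpha_k+\varepsilon)V^*$.
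\end{theorem}

\begin{proof}
\emph{Step 1: The prizes.}

Fix $\beta$ and $N$. Let $\psi$ be the piecewise linear function with breakpoints $\beta,\beta^2,\dots,\beta^N$ that equals $\varphi$ at these points and vanishes at $0$ and $1$. Since $\varphi$ is concave and positive, $\psi$ is concave and $\psi\le\varphi$. Therefore
\begin{equation}\label{eq:psi}
\psi(w)=\sum_{m=1}^Nd_m\,\frac{\Gamma(\beta^m,w)}{\beta^m}\qquad\text{with all }d_m\ge0 .
\end{equation}
Say that bandit $N+1-m$ has \emph{rank} $m$, and give it the prize $d_m+\dots+d_N$. Prizes are thus non-decreasing along a sweep.

The value of a policy is $\sum_md_mp_m$, where $p_m$ is the probability that the game ends on the first activation of some bandit of rank at most $m$. Activating each bandit once, in order of rank, gives $p_m=1-\beta^m$. So by Eqs.~\eqref{eq:green} and \eqref{eq:psi},
\begin{equation}\label{eq:vstar}
V^*\ge\sum_md_m(1-\beta^m)=2\int_0^1\psi .
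\end{equation}

\emph{Step 2: For each deterministic $k$-sweep policy there are nodes $u$ with $p_m\le b_u(\beta^m)$ for all $m$.}

Nothing is learned before the game ends, so the policy is a fixed sequence of bandits. Every initial segment is played with positive probability, so the sequence has at most $k-1$ descents. Moreover $p_m=(1-\beta)\sum\beta^s$, where the sum is over the positions $s\ge0$ of the first activations of bandits of rank at most $m$.

Delete all activations other than first ones. This does not decrease any of these sums. What remains is a list of distinct bandits made of $k$ increasing runs, some possibly empty. Let $n_l$ be the total length of the first $l$ runs, with $n_0=0$, and put $u_j=\beta^{n_{k+1-j}}$ for $1\le j\le k+1$.

If $m>n_k$, then $p_m\le1-\beta^{n_k}=b_u(\beta^m)$. Otherwise $n_{l-1}<m\le n_l$ for some $l$. The bandits of rank at most $m$ occupy at most $m$ positions, and these form a final segment of each run. Among all sets of positions of this kind, $\sum\beta^s$ is largest for the set made of the first $l-1$ runs and the last $m-n_{l-1}$ positions of run $l$. Indeed, a set with fewer than $m$ positions can be enlarged. And if one run is not full while a later run is occupied, lengthening the earlier segment by one and shortening the later one increases the sum. Hence
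\[
p_m\le1-\beta^{n_{l-1}}+\beta^{\,n_l-m+n_{l-1}}-\beta^{n_l}=b_u(\beta^m).
\]

\emph{Step 3: Conclusion.}

By Step 2, Eqs.~\eqref{eq:green} and \eqref{eq:psi}, the bound $\psi\le\varphi$, and Proposition \ref{prop:polygon}, the value of the policy is at most
\[
\sum_md_m\,b_u(\beta^m)=\sum_{j=1}^k(u_{j+1}-u_{j-1})\,\psi(u_j)\le2\alpha_k\int_0^1\varphi .
\]
With Eq.~\eqref{eq:vstar} this gives $V_k/V^*\le\alpha_k\int\varphi\big/\int\psi$. Let $\beta\uparrow1$ and $N\to\infty$ in such a way that $\beta^N\to0$. Then $\int\psi\to\int\varphi>0$.
\end{proof}

\begin{remark}\label{rem:batched}
For i.i.d.\ values, $k$ descending thresholds and uniform tie-breaking, the March 2022 version of \cite{AMMN} states a guarantee of $1-e^{-k}$ of the expected maximum. That rate is much faster than ours, but it cannot hold for $k\ge5$. Take two uniform $[0,1]$ values. The thresholds cut $[0,1]$ into at most $k+1$ intervals. Both values fall in a given interval of length $\ell$ with probability $\ell^2$, and then at least $\ell/6$ is lost on average. The total loss is at least $1/(6(k+1)^2)$. This is a fraction $1/(4(k+1)^2)>e^{-k}$ of the expected maximum, in line with the rate in \cite{BNS}.
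\end{remark}

\section{Collective Payouts: The Sharp Asymptotic Loss}

We now assume only that $X^i_t\ge0$ for all $i$ and $t$. Let $\gamma_k$ be the infimum of $V_k/V^*$ over all $N$ and all such collections with $V^*>0$.

Terminal indices can now be very negative, and there may be no harmless way to end the game. As a result the optimal value controls only $\int(H^{1/N}-H)$, rather than $\int_0^\infty(1-H)$. This costs a factor $(1-1/N)^{-2}$ in the loss. We more than recover it by lowering the threshold a little after every bandit, which gains a factor $(1-1/N)^3$.

\begin{theorem}[General Non-Negative Collective Payouts]\label{thm:collective}
We have $\gamma_1=0$ and $\gamma_k\le\alpha_k$, and
\[
\lim_{k\to\infty}k^2(1-\gamma_k)=\frac{\pi^2}{6}.
\]
\end{theorem}

\begin{proof}
Example \ref{ex:zero} gives $\gamma_1=0$, and Theorem \ref{thm:upper} gives $\gamma_k\le\alpha_k$. By Proposition \ref{prop:eigen}, it remains to bound $1-\gamma_k$ from above. Fix $p\in(1,2]$ and integers $k>L\ge3$. Given a collection of $N$ bandits, put
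\[
q=1-\frac1N,\qquad\delta=\frac{\pi}{2k},\qquad s_0=\frac\pi2-L\delta,\qquad W=V^*+\eta .
\]

\emph{Step 1: What non-negativity gives.}

The plan consisting of the single test $(i,-\infty)$ has value $x_0+\E Y^i\ge0$. So Eq.~\eqref{eq:smooth} gives the first inequality below, for every $i$. The second follows by averaging over $i$ and applying the inequality of arithmetic and geometric means:
\begin{equation}\label{eq:weight}
\E[M-Z^i]=\int_{\mathbb R}(F_i-H)\,dy\le W,\qquad\int_{\mathbb R}(H^{1/N}-H)\,dy\le W .
\end{equation}

\emph{Step 2: The plan.}

Let $h(s)=(\cos s)^{2p/q}$ on $[0,\pi/2]$, and let $S_i=h^{-1}(H(Z^i))$. The $S_i$ are independent, and $S_i$ is a non-increasing function of $Z^i$. For $r<\pi/2$, the event $\{S_i<r\}$ has the form $\{Z^i>c(r)\}$, with $c(r)=\infty$ if $r\le0$. It can therefore be tested.

Put $h_i(s)=\P(S_i>s)$. Since $H(M)$ is uniform, $\prod_ih_i=h$. The functions $-\log h_i$ are non-decreasing, and their sum is smooth on $[0,\pi/2)$ and vanishes at $0$. So on this interval each $S_i$ has a hazard rate $\lambda_i$, and almost everywhere
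\[
\sum_i\lambda_i(s)=\lambda(s):=\frac{2p}{q}\tan s .
\]

Draw $U$ uniformly from $(0,1)$ and set $r_{n,i}=\delta(n-2+U+i/N)$. In sweep $n=1,\dots,k-1$, test whether $S_i<\min(r_{n,i},s_0)$, for $i=1,\dots,N$. Sweep $k$ is the single test $(i_*,-\infty)$, where $i_*$ maximizes $h_i(s_0)$.

Let $R_i$ be the smallest point of $\delta(U+i/N+\mathbb Z)$ that exceeds $S_i$, and let $D=\{\min_iS_i\ge s_0\}$. The tests occur in increasing order of $r_{n,i}$, and $r_{0,i}<0$ and $r_{k-1,i}>s_0$ for all $i$. Hence $I=i_*$ on $D$. On $D^c$, the bandit $I$ minimizes $R_i$ among the bandits with $S_i<s_0$.

\emph{Step 3: The loss on $D$.}

We have $D=\{M\le c_0\}$, where $c_0=c(s_0)$. Let $M'=\max_{j\ne i_*}Z^j$. By the choice of $i_*$,
\[
\P(M'\le c_0)=\frac{h(s_0)}{h_{i_*}(s_0)}\le h(s_0)^q\le(L\delta)^{2p}.
\]
The function $\chi(m)=\E(m-Z^{i_*})^+$ is non-decreasing, so the covariance of $\chi(M')$ and $\one\{M'\le c_0\}$ is non-positive. Also $\E\chi(M')=\E[M-Z^{i_*}]\le W$. Thus
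\begin{equation}\label{eq:onD}
\E[(M-Z^I)\one_D]\le\E[\chi(M')\one\{M'\le c_0\}]\le(L\delta)^{2p}\,W .
\end{equation}

\emph{Step 4: The loss on $D^c$.}

Condition on $S_1,\dots,S_N$, and suppose $S_i=x\le z=S_j$ with $i\ne j$. If $R_j<R_i$, then $R_i\ge R_j+\delta/N>z+\delta/N$. Since $R_i-x$ is uniform on $(0,\delta)$, this has probability at most $(q-(z-x)/\delta)^+$.

Fix $y\in\mathbb R$. Let $s=h^{-1}(H(y))$ and $Q(y)=\P(D^c,\ Z^I\le y<M)$. On this event, let $j=I$ and let $i$ be the bandit with $Z^i=M$. Then $i\ne j$, $S_i=\min_lS_l\le s\le S_j<s_0$, and $R_j<R_i$. In particular $Q(y)=0$ unless $s<s_0$, which we now assume. The joint density of $(S_i,S_j)$ at $(x,z)$, on the event that $S_i$ is the minimum, is at most $h(x)\lambda_i(x)\lambda_j(z)$. Summing over $i\ne j$ gives
\[
Q(y)\le\iint_{0\le x\le s\le z\le s_0}h(x)\,\lambda(x)\,\lambda(z)\Big(q-\frac{z-x}{\delta}\Big)^+dx\,dz .
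\]
Where the integrand is positive we have $z-x\le\delta$, and so
\[
\frac{\cos x}{\cos z}\le\frac{\pi/2-x}{\pi/2-z}\le1+\frac1L .
\]
Put $\kappa=(1+1/L)^9$. Since $2p/q\le8$, it follows that
\[
h(x)\lambda(x)\lambda(z)\le\kappa\,\frac{4p^2}{q^2}\,\frac{h(s)}{\cos^2s}\,\sin x\,\sin z .
\]
Next, for $0\le d\le\delta$,
\[
\int_{(s-d)^+}^s\sin x\,\sin(x+d)\,dx\le d\sin^2s .
\]
Indeed, if $s\ge d$ the integral equals $\frac12(d\cos d-\sin d\cos2s)$, which is at most $\sin d\,\sin^2s$. If $s<d$ it is at most $s^3/3+ds^2/2\le\frac56ds^2$, and $\frac56s^2\le\sin^2s$ because $s<\delta<\frac12$.

Finally, $\int_0^{q\delta}t\,(q-t/\delta)\,dt=q^3\delta^2/6$, and
\[
h(s)\tan^2s\le h(s)\big((\cos s)^{-2p}-1\big)=H(y)^{1/N}-H(y).
\]
Substituting $z=x+d$ and combining these bounds, we obtain
\[
Q(y)\le\tfrac23\,\kappa\,p^2q\,\delta^2\big(H(y)^{1/N}-H(y)\big).
\]
By Eq.~\eqref{eq:weight},
\begin{equation}\label{eq:offD}
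\E[(M-Z^I)\one_{D^c}]=\int_{\mathbb R}Q(y)\,dy\le\tfrac23\,\kappa\,p^2\delta^2\,W .
\end{equation}

\emph{Step 5: Conclusion.}

By Eq.~\eqref{eq:smooth}, $V^*-V_k\le\E[M-Z^I]+\eta$. Add Eqs.~\eqref{eq:onD} and \eqref{eq:offD} and let $\eta\downarrow0$. The resulting bound on $1-V_k/V^*$ does not depend on the collection or on $N$, so
\[
1-\gamma_k\le\kappa\,p^2\,\frac{\pi^2}{6k^2}+\Big(\frac{L\pi}{2k}\Big)^{2p}.
\]
As $p>1$, this gives $\limsup_kk^2(1-\gamma_k)\le\kappa p^2\pi^2/6$. Let $L\to\infty$ and $p\downarrow1$.
\end{proof}

\begin{remark}
We do not know whether $\gamma_k=\alpha_k$ for $k\ge2$. Note also that the guarantees of Theorems \ref{thm:lower} and \ref{thm:collective} remain valid if the controller may choose the order of each sweep, whereas the example of Theorem \ref{thm:upper} relies on the order being prescribed.
\end{remark}

\section{Additional Payout Schemes}

We now go through the other models of \cite{CKR}.

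\medskip
\noindent{\bf 1. Solo, cumulative and discounted payouts.}
Let bandit $i$ carry an adapted process $A^i_t\ge0$. The \emph{ultimate solo}, \emph{penultimate solo} and \emph{cumulative collective} payouts of $A$ are the collective payouts of, respectively,
\[
X^i_t=\one\{t\ge\sigma^i\}A^i_{\sigma^i},\qquad
X^i_t=\one\{t\ge\sigma^i\}A^i_{\sigma^i-1},\qquad
X^i_t=\sum_{t'<t\wedge\sigma^i}A^i_{t'} .
\]
We assume that $X^i$ satisfies Assumption 1. The \emph{discounted} model with factor $\beta$ is the cumulative model in which $\P(\sigma^i>t)=\beta^t$, independently of the rewards.

\begin{corollary}
In each of these four models, and for every $k\ge1$, the infimum of $V_k/V^*$ over collections with non-negative rewards and $V^*>0$ equals $\alpha_k$.
\end{corollary}

\begin{proof}
Each $X^i$ above starts at $0$ and is non-decreasing, so Theorem \ref{thm:lower} applies. Conversely, take geometric halting times and let $A$ be the sequence $(0,a,0,\dots)$, $(a,0,0,\dots)$ or $((1-\beta)a,0,0,\dots)$, respectively. Under every policy such a bandit has the same expected payout as a one-shot bandit with prize $a$. So Theorem \ref{thm:upper} applies.
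\end{proof}

The worst case thus already occurs among the non-increasing penultimate rewards of Section 3 of \cite{CKR}, for which the unrestricted greedy policy is optimal almost surely.

\medskip
\noindent{\bf 2. Non-halting costs.}
Here bandit $j$ carries a cost process $C^j_t$. The controller pays $C^j_{T^j}$ for each bandit $j$ that did not halt, and minimizes the expected total.

\begin{theorem}[No Guarantee for Non-Halting Costs]\label{thm:cost}
Let $k\ge1$ and $m\ge2$. There are two identically distributed bandits, with bounded positive deterministic costs, for which some policy has expected cost at most $2k+1$, while every $k$-sweep policy has expected cost at least $m/4$.
\end{theorem}

\begin{proof}
Let $n=2k+1$. Let $\sigma^1,\sigma^2$ be independent copies of a variable $\sigma$ on $\{1,\dots,n\}$ with $\P(\sigma\le t)=m^{t-n}$. Then $\P(\sigma=t)\ge m^{t-n}/2$. A bandit reveals only whether it has halted. Put $w(t)=m^{2(n-t)}$, and let $C^j_t=\E[w(\sigma)\mid\sigma>t]$ for $t<n$ and $C^j_t=1$ for $t\ge n$.

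Let $J$ be the bandit that does not halt. At the end of the game, all that is known about $\sigma^J$ is that it exceeds $T^J$. Hence the expected cost of any policy is $\E\,w(\sigma^J)$. Under strict alternation $\sigma^J=\max(\sigma^1,\sigma^2)$, and the cost is at most $\sum_{t=1}^n\P(\sigma\le t)^2w(t)=n$.

A deterministic $k$-sweep policy is a fixed sequence with at most $2k-1$ changes of bandit. Suppose that along it the two local times never differ by more than one. Then they pass through $(t,t)$ for each $t\le n-1$, which takes at least $n-1=2k$ changes, a contradiction. So for some $t\in\{2,\dots,n\}$, the $t$-th activation of one bandit $i$ occurs while the other bandit $j$ has had at most $t-2$ activations. On the event $\{\sigma^i=t,\ \sigma^j=t-1\}$ we then have $J=j$. The cost is therefore at least
\[
\tfrac14\,m^{t-n}\,m^{t-1-n}\,w(t-1)=m/4 .
\]
The bound extends to randomized policies by conditioning on the coins.
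\end{proof}

Since $m$ is arbitrary, the cost ratio is unbounded for each fixed $k$. The proof uses only the bound on the number of changes of bandit, so the order of the sweeps plays no role.

\medskip
\noindent{\bf 3. Total profit.}
Here the controller receives a reward from the halting bandit and pays the non-halting costs. In the example above, let the reward be the constant $2k+2$, and take $m>8k+8$. The optimal profit is then at least $1$, while every $k$-sweep policy has negative expected profit.

\section{Proofs of Auxiliary Propositions}

\begin{proof}[\bf Proof of Proposition \ref{prop:plan}]
Fix a bandit and drop its superscript. Multiply Eq.~\eqref{eq:block} by the indicator of the $\F(\tau_n)$-measurable event $\{\tau_n<\sigma,\ \rho(\tau_n)>c\}$, take expectations, and sum over $n<m$. Since $\rho(\tau_n)$ is non-increasing, the left side telescopes:
\[
\E[X_{\tau_m\wedge\tau(c)}-X_0]=\E[Y\,\one\{Y>c\}\,\one\{\tau_m=\sigma\}] .
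\]
The left side is at most $2\E\sup_t|X_t|$ in absolute value. Taking $c=0$ and $m\to\infty$ shows that $\E Y^+<\infty$. Taking $c=-\infty$ then shows that $\E Y^-<\infty$. By dominated convergence, for every $c$,
\begin{equation}\label{eq:stopped}
\E[X_{\tau(c)}-X_0]=\E[Y\,\one\{Y>c\}] .
\end{equation}

Now fix a plan and a bandit $i$. Cut the list at the first successful test of a bandit other than $i$, if there is one. Let $\Theta$ be the smallest threshold among the tests of $i$ before the cut, with $\Theta=\infty$ if there are none. Then $\Theta$ takes finitely many values and depends only on the other bandits.

If $Y^i>\Theta$, then $I=i$ and $T^i=\sigma^i=\tau^i(\Theta)$. Otherwise all those tests are carried out and fail, so $I\ne i$ and again $T^i=\tau^i(\Theta)$. By independence and Eq.~\eqref{eq:stopped},
\[
\E[X^i_{T^i}-X^i_0]=\E[Y^i\,\one\{I=i\}].
\]
Summing over $i$ completes the proof.
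\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{prop:eigen}]
We use Jentzsch's theorem \cite{Jentzsch}: an integral operator with a continuous, strictly positive kernel on a compact interval has a simple positive eigenvalue that exceeds all others in modulus, with a continuous, strictly positive eigenfunction. It applies to $K^{k+1}$, since any two points of $[0,k]$ are joined by $k+1$ steps of length less than $1$. Let $g$ be the resulting eigenfunction. By simplicity $g$ is an eigenfunction of $K$. Its eigenvalue is positive and strictly dominant, so it is $\alpha_k$.

By the spectral theorem, $\alpha_k^{-n}K^n1$ converges in $L^2$ to a positive multiple of $g$. The convergence is uniform, because $K$ maps $L^2[0,k]$ boundedly into $C[0,k]$. Log-concavity is preserved by convolution \cite{Prekopa} and by restriction to an interval. So every $K^n1$ is log-concave, and so is $g$.

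A positive eigenfunction cannot be orthogonal to $g$, and hence belongs to $\alpha_k$. For $k=1$, the constant function gives $\alpha_1=1/2$. For $k=2$, let $\theta=\arctan\frac12$ and $\omega=\frac\pi2-2\theta=\arctan\frac34$. For $0\le s\le1$ put $f(s)=\sin(\theta+\omega s)$ and $f(1+s)=\cos(\theta+\omega s)$. Then $f$ is positive and symmetric about $1$, and for $0\le s\le1$,
\[
2\omega\,Kf(s)=\omega\int_0^{1+s}f=\cos\theta-2\sin\theta+\sin(\theta+\omega s)=f(s).
\]
So $\alpha_2=1/(2\omega)$. (The number $1/\arctan\frac34$ also occurs in the enumeration of Lipschitz functions on grids \cite{KSA}.)

For general $k$, let $f(s)=\cos(\omega(s-k/2))$ on $\mathbb R$, with $\omega>0$ to be chosen. For $s\in[0,k]$,
\[
Kf(s)=\frac{\sin\omega}{\omega}f(s)-\frac12\int_{[s-1,s+1]\setminus[0,k]}f .
\]
By symmetry, the last integral is a sum of two terms of the form $\int_{-a}^0f$ with $0\le a\le1$. If $\omega=\pi/k$, then $f\le0$ on $[-1,0]$ and these terms are non-positive. If $\omega=\pi/(k+1)$, they equal $[\cos(\omega(\frac12-a))-\cos\frac\omega2]/\omega\ge0$. In both cases $f>0$ on $(0,k)$. Integrating against $g$ and using $\langle Kf,g\rangle=\alpha_k\langle f,g\rangle$ gives the two bounds in Eq.~\eqref{eq:values}.
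\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{prop:polygon}]
Write $u_j=G(s_j)$ with $0\le s_1\le\dots\le s_k\le k$, and put $s_0=-1$ and $s_{k+1}=k+1$. Since $\int_0^1\varphi=\int_0^kg^2$, we must show that
\[
\Phi(s_1,\dots,s_k):=\sum_{j=1}^k\big[G(s_{j+1})-G(s_{j-1})\big]\,g(s_j)\le2\alpha_k\int_0^kg^2 .
\]
We will move the points $s_j$ to unit spacing without decreasing $\Phi$.

\emph{Step 1: The partial derivatives.}

By Eq.~\eqref{eq:eigen}, $g$ is continuously differentiable near every non-integer $r\in(0,k)$, with $2\alpha_kg'(r)=g(r+1)-g(r-1)$. For such $r$ define
\[
f_r(z)=g(z)-\frac{g'(r)}{g(r)}\,G(z),\qquad z\in\mathbb R .
\]
Eq.~\eqref{eq:eigen} and its derivative give $f_r(r-1)=f_r(r+1)$.

The function $f_r$ is non-decreasing on $(-\infty,r]$ and non-increasing on $[r,\infty)$. Indeed, it is constant on $(-\infty,0)$ and on $(k,\infty)$, and it jumps up at $0$ and down after $k$. On $[0,k]$ it is continuous, and at non-integer $z$ its derivative is
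\[
g(z)\Big[\frac{g'(z)}{g(z)}-\frac{g'(r)}{g(r)}\Big],
\]
which has the required sign by log-concavity.

Since $g(s_0)=g(s_{k+1})=0$, at a point with $s_j=r$ we have
\[
\partial_j\Phi=g(r)\big[f_r(s_{j-1})-f_r(s_{j+1})\big].
\]
Consequently:
\begin{enumerate}
\item[(a)] $\partial_j\Phi\ge0$ if $s_{j+1}\ge r+1$ and either $r-1\le s_{j-1}\le r$, or $j=1$ and $r<1$.
\item[(b)] $\partial_j\Phi\le0$ if $s_{j-1}\le r-1$ and either $r\le s_{j+1}\le r+1$, or $j=k$ and $r>k-1$.
\end{enumerate}
The boundary cases use that $f_r$ is constant on either side of $[0,k]$.

\emph{Step 2: Two deformations.}

Fix $t_0\in(0,1)$. First replace each $s_j$, $1\le j\le k$, by $\max(s_j,\,j-1+t)$, and let $t$ increase from $-k$ to $t_0$. This path starts at the given points, and the points stay ordered and in $[0,k]$. For all but finitely many $t$, each coordinate is either locally constant or locally equal to $r=j-1+t$, a non-integer in $(0,k)$. In the latter case its neighbors satisfy (a). Since $\Phi$ is continuous along the path, it does not decrease. Call the final points $s'_j$; they satisfy $s'_j\ge j-1+t_0$.

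Next replace each $s'_j$ by $\min(s'_j,\,j-1+t)$, and let $t$ decrease from $k$ to $t_0$. Again the points stay ordered and in $[0,k]$. Now every moving coordinate satisfies (b) and moves to the left, so again $\Phi$ does not decrease. The final points are $j-1+t_0$. By Eq.~\eqref{eq:eigen},
\[
\Phi(s_1,\dots,s_k)\le\Phi(t_0,\,1+t_0,\,\dots,\,k-1+t_0)=2\alpha_k\sum_{j=1}^kg(j-1+t_0)^2 .
\]
Integrating over $t_0\in(0,1)$ completes the proof.
\end{proof}

\end{document}
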